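\documentclass{article}
\usepackage[margin=1.5in]{geometry}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Biased Replay Is Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing which experiences to replay is a convenient way to steer a learner, for example towards safe behavior, without touching its update rule. \citet{ss21} proposed this use of replay, and asked which sampling schemes keep Q-learning convergent. We answer the question for tabular $\eps$-greedy Q-learning that mixes fresh and replayed updates, and for a class of schemes that includes theirs and every reward-based priority. A scheme that preserves mean rewards and next-state probabilities converges to the ordinary optimal Q-values, so it steers nothing. \emph{Every other scheme in the class can make Q-learning iterate an arbitrary Boolean circuit}, in an MDP of constant horizon. For each such scheme, at any positive replay frequency, convergence can fail and is PSPACE-hard to predict. We also give a three-state MDP in which the replay probabilities converge and the Q-values almost surely do not, which refutes the criterion proposed by \citet{ss21}. Finally, we show that replaying outcomes of the current state-action pair restores convergence and can yield a robust policy.
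\end{abstract}

\section{Introduction}
In reinforcement learning, the learner's own decisions determine which data it sees. A central property of tabular Q-learning is that in the limit this does not matter. As long as every state-action pair keeps being tried, the Q-values converge to the same point, however the learner behaves \citep{wd92,t94}. Experience replay \citep{lin92,mnih15} stores past transitions and uses them for further updates. When the stored transitions are sampled uniformly, the limit is unchanged \citep{ss21b}.

\citet{ss21} suggested sampling them in a biased way on purpose. If bad outcomes of volatile actions are replayed more often than they occur, those actions look worse, and the learner may avoid them. For this to be a design tool, one needs to know which schemes converge, and to what. Their Theorem~1 states that the Q-values converge whenever the replay probabilities do.

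Here, we show that bias removes the independence from behavior, with drastic consequences. The value of a pair is pulled in one direction by fresh samples and in another by replayed ones, so it depends on how often the pair is currently visited. That frequency depends on the greedy policy, which depends on the values. We prove that this loop can carry out any space-bounded computation.

Our main result, theorem~\ref{thm:main}, is a dichotomy. An unbiased replay rule converges to the usual $Q^\ast$ in every MDP. For \emph{any} biased rule and any Boolean circuit $C$, there is an MDP of size $O(|C|)$ in which, with high probability, the greedy policy computes $C(0),C(C(0)),\dots$, and the Q-values converge exactly when the computation halts. The rule is given to us, and its bias may be arbitrarily small and of either sign. The discount factor, replay frequency and exploration rate are arbitrary constants, and learning starts from the zero table. Thus, the rules that always converge are precisely those that never change the answer.

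We then return to safety. For the variance prioritized scheme of \citet{ss21}, three states suffice for almost sure non-convergence, also when exploration vanishes. The learner adopts the safe action and abandons it infinitely often (theorem~\ref{thm:three}). We locate the step at which the earlier convergence proof fails, and describe a change to the algorithm under which its conclusion holds (theorem~\ref{thm:fix}).

\section{Previous work}
\paragraph{Experience replay} \mbox{ } \\
Learners that update on both the newest transition and replayed ones are studied by \citet{zs17} and \citet{ss21b}. It is well known that non-uniform sampling biases the update \citep{schaul16}, and \citet{fmp20} express this bias as a change of loss function. \citet{mv26} split a replay distribution into an allocation between state-action pairs and a selection of outcomes within each pair, and compute the bias of the latter for a fixed buffer and fixed targets. Our notion of bias is of this second kind, and we follow its effect while the learner keeps acting.

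\paragraph{Safe reinforcement learning} \mbox{ } \\
Convergent risk-averse versions of Q-learning usually modify the update, by taking a worst case \citep{heger94}, by weighting TD errors asymmetrically \citep{mn02}, or by mixing the observed target with an adversarial one \citep{wz21}. In these methods, the amount of pessimism at a pair does not depend on how often the pair is visited. Our repair obtains an operator of the last type through replay alone.

\paragraph{Feedback and computation in learning} \mbox{ } \\
Feedback between values and data is a known obstacle to convergence under function approximation \citep{gordon96,mm26}. It also appears in economics, in models of misspecified learning \citep{nyarko91} and selective memory \citep{fls24}. Simulations of general computation are known for policy iteration \citep{fs15}, online gradient descent \citep{crw19}, learning in games \citep{afp23} and continuous-time Hopfield networks \citep{so03}. We borrow the general plan of building gates and iterating a circuit, as well as standard devices of asynchronous circuit design such as latches and delay lines. To our knowledge, no such result was known for a single tabular Q-learner. Our construction has to tolerate sampling noise, a replay rule that we do not choose, and replay probabilities that adapt to the computation itself.

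\section{Setting and algorithm}
\subsection{Setting}
We consider finite episodic MDPs with discount factor $\gamma\in(0,1)$. Each pair $x=(s,a)$ has a finitely supported law $q_x$ on outcomes $o=(r,s')$. On reaching the terminal state, whose value is $0$, the learner restarts from a start distribution, as in the experiments of \citet{ss21}. We assume that every state is reachable, and that the terminal state is reachable from every state. We write $V_t(s)=\max_aQ_t(s,a)$, and write $Q_t(s)$ when $s$ has only one action. The $\eps$-greedy policy takes a uniformly random action with probability $\eps$, and otherwise takes the greedy action. Ties are broken by a fixed order.

\subsection{Q-Learning with a replay rule}
We study algorithm~\ref{alg}, which follows \citet{ss21}. The iterations before $t_0$ only fill the buffer.

\begin{algorithm}[t]
\caption{Q-learning with replay}\label{alg}
\begin{algorithmic}
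\STATE input: $\gamma,v,\eps\in(0,1)$, $\omega\in(\frac12,1)$, warm-up time $t_0\geq1$, a replay rule
\STATE init: $Q=0$, empty buffer
\FOR{$t=1,2,\dots$}
\STATE With probability $v$, draw a stored transition $(s,a,r,s')$ from $w_t$
\STATE Otherwise, make a fresh $\eps$-greedy transition $(s,a,r,s')$ and store it
\STATE If $t\geq t_0$, add $t^{-\omega}\left(r+\gamma\max_{a'}Q(s',a')-Q(s,a)\right)$ to $Q(s,a)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $n_t(x)$ be the number of stored transitions from $x$, and let $\hat q_{t,x}$ be the empirical law of their outcomes. A \emph{replay rule} is a pair $(F,\kappa)$ as follows.

\begin{assumption}\label{ass}
The replay probabilities of the stored transitions satisfy
\[
w_t(x,o)\;\propto\;n_t(x)^{\kappa}\,F(\hat q_{t,x})(o).
\]
Here $\kappa\in\mathbb R$, and $F$ maps each finitely supported outcome law to a non-negative measure on its support. The map $F$ commutes with renaming of the next states, and is continuous on the laws with any given support.
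\end{assumption}

If all weights vanish, a replay iteration does nothing. Giving each stored transition a priority $h(r)\geq0$ corresponds to $\kappa=1$ and $F(q)(r,s')=h(r)q(r,s')$. This includes uniform replay, and replay of only the transitions with negative reward. The scheme of \citet{ss21} has $\kappa=0$ (see section~\ref{sec:var}). Negative $\kappa$ favors rarely seen pairs.

Write $|F(q)|$ for the total mass of $F(q)$. We call the rule \emph{unbiased} if, whenever $|F(q)|>0$, the law $F(q)/|F(q)|$ has the same mean reward and the same next-state probabilities as $q$. Otherwise, the rule is \emph{biased}. For example, a priority $h$ is unbiased only when it is constant.

\subsection{Convergence of Q-Learning with a replay rule}
We now show how to build a computer from any biased rule. We describe the construction and its properties here, and defer the proofs to the appendix. A \emph{constant} may depend on the rule and on $\gamma,v,\eps,\omega$, but never on the circuit.

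\paragraph{Sensors}
Let $q$ be a law on which the rule is biased, and put $f=|F(q)|$ and $\tilde q=F(q)/f$. There are numbers $u(s')$ for which
\[
m=\E_q[r+\gamma u(s')]\qquad\text{and}\qquad\tilde m=\E_{\tilde q}[r+\gamma u(s')]
\]
differ. By adding a constant to $u$, we may assume that $u\geq0$ and $\min(m,\tilde m)\geq|m-\tilde m|$. A \emph{sensor} is a state $z$ with one action, whose outcome law is a copy of $q$. Its copy of a next state $s'$ is a private \emph{payout state}, whose only action pays $u(s')$ and terminates. Fresh updates pull $Q(z)$ towards $m$, and replayed ones pull it towards $\tilde m$. Hence $Q(z)$ measures the traffic through $z$. All other pairs in the MDP will be deterministic.

Choose $L$ such that $\eta:=(1-6\eps/7)^L\leq1/25$. Let $f_{s'}$ be the mass that $F$ gives to a deterministic law with reward $u(s')$. With sums and maxima over the support of $q$, define
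\begin{gather*}
\chi=\operatorname{sign}(m-\tilde m),\qquad B=1+\max|r|+\max u,\qquad\rho=\frac{(1-\eta)(1-\eps)}6,\\
f_\ast=f+\sum_{s'}q(s')^\kappa f_{s'},\qquad d=\frac{1-v}2,\qquad c=\frac{vf}{f_\ast}.
\end{gather*}
The numbers $d$ and $c$ will be the rates of fresh and replayed updates at a resting sensor. Define a threshold $\theta$ and a margin $\Delta$ by
\begin{equation}\label{eq:theta}
d\left(1+\frac{\chi\rho}2\right)(m-\theta)+c(\tilde m-\theta)=0,\qquad\Delta=\frac{d\rho|m-\theta|}{12}.
\end{equation}
Then $\theta$ lies strictly between $m$ and $\tilde m$, and $0<\Delta\leq\theta\leq B$. Also, $\eta(1-\eps)\leq\rho/4$.

\paragraph{Gates}
A \emph{gate} has a state $g$ with actions $0$ and $1$, where $0$ wins ties. The greedy action at $g$ is the gate's \emph{bit}. Each action leads to its own corridor of $L$ states. A corridor state has a \emph{forward} action, which wins ties, and six other actions called \emph{doors}.
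\begin{itemize}
\item Going forward, the $0$-corridor ends in the terminal state, and the $1$-corridor ends in a sensor $z$ that belongs to the gate.
\item Door number $j$ has the same destination at all states of a corridor. This is the terminal state, unless it is wired to a sensor below.
\item Doors pay $-B$. Action $1$ at $g$ pays $-\gamma^{L+1}(B+\theta)$. The last forward action of the $1$-corridor pays $\gamma B$. The remaining actions pay $0$.
\end{itemize}
Exploration sends traffic through the doors. However, doors are never greedy, so no value flows back through them. They serve as one-way wires.

A gate has up to three inputs $X,X',X''$, which are bits of gates, possibly its own. Missing inputs count as $0$. Its \emph{input function} is
\[
\varphi=(X\vee X')\wedge\neg X''.
\]
If $\chi=1$, we wire to its sensor one door of the $1$-corridor of $X$, one door of the $1$-corridor of $X'$, and two doors of the $0$-corridor of $X''$. If $\chi=-1$, we exchange the roles of the two corridors in this wiring. Each bit will be used as an input at most three times, so six doors suffice.

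A \emph{starter} is a gate without inputs, with two changes. Its sensor is replaced by a state that pays $B$ and terminates, and $\theta$ is replaced by some $\theta'\in(0,B)$.

Given a network of $G$ gates and two starters, we add unconnected sensors until there are $N$ sensors in all, where $N/G$ is a large constant. Each state $g$, each unconnected sensor, and each of the two replacement states gets start probability $p$. The sensor of a gate gets the start probability that makes an episode visit it with probability exactly $p$ when all bits are $0$. This is possible because the corridors contribute at most $(4/6+\eta)p<p$. Normalization gives $p=(1+O(G/N))/N$.

\begin{lemma}\label{lem:wire}
At all times, forward is greedy in every corridor, and $Q(g,0)=0$ for every gate. Consider a gate whose bit is $X_0$ and whose inputs are $X,X',X''$ when an episode makes its first transition. This episode visits the gate's sensor with probability
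\begin{equation}\label{eq:flow}
p\left(1+\chi\rho\,(X+X'-2X'')+\eta(1-\eps)X_0\right).
\end{equation}
\end{lemma}
The proof is an induction on the updates, and is given in appendix~\ref{app:wire}. Note that $X+X'-2X''$ is at least $1$ when $\varphi=1$, and at most $0$ when $\varphi=0$.

\paragraph{Timing}
Let $\alpha_t=\max(t,t_0)^{-\omega}$. We measure time so that iteration $t$ lasts $\alpha_t/N$ and iteration $t_0$ begins at time $0$. The \emph{mass} of an event in a time interval $I$ is the sum of $\alpha_t$ over the iterations in $I$ at which it occurs. Given positive constants $\lambda,\Lambda,T_0,\xi$, we call a run \emph{regular} if $\alpha_{t_0}\leq\min(\frac12,\frac{\xi}{4B})$ and the following hold for every interval $I\subset[0,\infty)$.
\begin{itemize}
\item[(R1)] The updates of each pair have mass at least $\lambda|I|-\xi$. Except for action $1$ at the starters, they have mass at most $\Lambda|I|+\xi$.
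\item[(R2)] If a gate has $\varphi=0$ and $Q(z)\geq\theta-\Delta$ throughout $I$, then $Q(z)$ decreases over $I$ by at least $\Delta|I|-\xi$. If it has $\varphi=1$ and $Q(z)\leq\theta+\Delta$ throughout $I$, and $I\subset[T_0,\infty)$, then $Q(z)$ increases by at least $\Delta|I|-\xi$.
\end{itemize}

The next lemma says that in a regular run, gates behave like digital components with bounded delays.

\begin{lemma}\label{lem:gate}
Given $\lambda,\Lambda,T_0$, there are constants $0<\tau<T$ and $\xi>0$, with $T\geq1$, such that the following hold in every regular run. Let a gate have $\varphi=b$ on $[\sigma,\sigma')$, where either $\sigma\geq T$ and $\sigma'\geq\sigma+T$, or $\sigma=b=0$.
\begin{enumerate}
\item Its bit equals $b$ on $[\sigma+T,\sigma'+\tau]$, and on all of $[0,\sigma'+\tau]$ in the second case. At time $\sigma'$ we have $(2b-1)(Q(z)-\theta)\geq\Delta/2$.
\item If $\sigma'\geq T$ and $\varphi=1-b$ on $[\sigma',\sigma'')$, then its bit changes at most once in $[\sigma',\sigma'']$.
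\end{enumerate}
Furthermore, for every $\sigma^-$ there are $\theta'$ and $\sigma^+$, independent of the network, such that the bit of a starter with threshold $\theta'$ changes exactly once, at a time in $[\sigma^-,\sigma^+]$.
\end{lemma}
The second part is what allows an unbounded computation. A noisy sensor may cross its threshold many times, but only within a short window. The deterministic corridor lags behind it, and then crosses exactly once. The proof is in appendix~\ref{app:gate}.

When $\kappa\neq0$, there is another difficulty. A sensor that is busy for a long time accumulates stored transitions, which changes its replay rate and spoils the threshold. We therefore use a network in which every sensor is almost always \emph{at rest}, meaning that its visit probability is exactly $p$. We say that a circuit $C:\{0,1\}^\ell\to\{0,1\}^\ell$ \emph{halts} at the first $j\geq1$ for which the first bit of $C^j(0)$ is $1$. Its size $|C|$ counts inputs and wires.

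\begin{lemma}\label{lem:net}
For every constant $\zeta>0$ there is a constant $K$ with the following property. For every circuit $C$ there is a network of $O(|C|)$ gates and two starters, containing $K$ registers of $\ell$ gates each, such that in every regular run:
\begin{enumerate}
\item At successive times, register $j\bmod K$ holds $C^j(0)$, for $j=1,2,\dots$, until $C$ halts.
\item If $C$ halts, all bits are eventually constant. Otherwise, some bit changes infinitely often, and its sensor alternates forever between values of at least $\theta+\Delta/2$ and at most $\theta-\Delta/2$.
\item In any interval $I$, the times at which a given sensor is not at rest can be covered by intervals, each of length at least $1$, whose total length is at most $\zeta|I|+O(|C|)$.
\end{enumerate}
The thresholds of the starters depend on neither $C$ nor $\zeta$.
\end{lemma}
The network is a ring of $K$ stages. Each stage wakes up, applies $C$, wakes the next stage and erases itself (appendix~\ref{app:net}).

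\begin{lemma}\label{lem:reg}
The constants $\lambda,\Lambda,T_0,\zeta$ and $N/G$ can be chosen so that, for a fixed polynomial and all $t_0\geq\mathrm{poly}(|C|,1/\delta)$, the run on the network of lemma~\ref{lem:net} is regular with probability at least $1-\delta$.
\end{lemma}
The proof, in appendix~\ref{app:reg}, controls all times at once by a maximal inequality. We can now state the dichotomy.

\begin{theorem}\label{thm:main}
Fix $\gamma,v,\eps\in(0,1)$, $\omega\in(\frac12,1)$, and a replay rule satisfying assumption~\ref{ass}.
\begin{enumerate}
\item If the rule is unbiased, then in every MDP and for every $t_0$, algorithm~\ref{alg} converges to $Q^\ast$ with probability $1$.
\item If the rule is biased, then from any circuit $C$ one can construct, in polynomial time, an MDP with $O(|C|)$ states and the following property. For all $\delta\in(0,1)$ and $t_0\geq\mathrm{poly}(|C|,1/\delta)$, with probability at least $1-\delta$, the greedy policy computes the iterates of $C$ as in lemma~\ref{lem:net}, and
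\[
Q_t\text{ converges}\iff C\text{ halts}.
\]
The MDP is acyclic, has constant horizon, and has at most seven actions per state. Its rewards, transition probabilities and unnormalized start weights come from a finite list that does not depend on $C$.
\end{enumerate}
In particular, a rule guarantees convergence if and only if it is unbiased. For each biased rule it is PSPACE-hard, given an MDP and $t_0$ in unary, to tell whether the probability of convergence is at least $0.99$ or at most $0.01$.
\end{theorem}
The proof is in appendix~\ref{app:main}.

\section{Replay for safety}
We now turn to the scheme that was proposed for safety. We show that it fails to converge in a very small MDP, and then describe a way to use bias that does converge.

\subsection{Variance prioritized replay}\label{sec:var}
The scheme of \citet{ss21} picks a pair with probability proportional to its empirical reward variance. It then picks one of the pair's distinct observed rewards $r$ with probability proportional to $e^{-\beta r}$, and finally picks uniformly among the distinct next states observed with that reward. This is a biased rule with $\kappa=0$, so theorem~\ref{thm:main} applies to it.

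Consider the following MDP, with parameters $n\in\mathbb N$ and $r_0\in\mathbb R$. An episode starts at $g$ with probability $1/(n+1)$, and otherwise at $z$.
\begin{itemize}
\item At $g$, the \emph{safe} action pays $r_0$ and terminates. The \emph{risky} action pays $\pm1$ with equal probabilities, and independently moves to $z$ or $y$ with equal probabilities.
\item At $z$, the only action pays $\pm1$ with equal probabilities and terminates.
\item At $y$, the only action pays $0$. It terminates with probability $1/(2n+1)$, and otherwise stays at $y$.
\end{itemize}

\begin{theorem}\label{thm:three}
Let $\gamma,v\in(0,1)$, $\beta>0$ and $\omega\in(\frac12,1]$. Run algorithm~\ref{alg} with variance prioritized replay and non-increasing exploration rates $\eps_t\to\eps\in[0,1)$, where $\sum_tt^{-\omega}\eps_t=\infty$. For every large enough $n$ there is a non-empty open interval of rewards $r_0$ such that, for every $t_0$ and every initial table, with probability $1$:
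\begin{enumerate}
\item The sequence $w_t$ converges. Every pair is visited infinitely often, and its step sizes have an infinite sum and a finite sum of squares.
\item The sequence $Q_t$ does not converge, and the greedy action at $g$ changes infinitely often.
\end{enumerate}
\end{theorem}

For instance, take the values $v=0.5$, $\beta=5$ and $\omega=0.6$ from the experiments of \citet{ss21}. With $\gamma=0.9$ and $\eps_t=t^{-0.2}$, one can use $n=39$ and $r_0=-1.18$.

Intuitively, the risky action makes the learner spend time at $y$. Fresh samples of $z$ become rarer, replay lowers $Q(z)$, and the risky action loses its appeal. Under the safe action, $Q(z)$ recovers. Thus, neither policy is consistent with the values it produces. The values cannot settle at a tie either, because the immediate effect of choosing the risky action is to raise its own value, which pushes the learner away from the tie. The proof is in appendix~\ref{app:three}.

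The first conclusion verifies the hypotheses of Theorem~1 of \citet{ss21}, and the second contradicts it. Their proof uses Bayes' rule to compute the law of an outcome given the updated pair. In that computation, the probability that a fresh iteration uses the pair is replaced by $1$. In fact, this probability depends on the learner's current state and policy.

\subsection{Safe experience replay}
This suggests giving fresh and replayed iterations the same distribution over pairs. In \emph{matched replay}, every iteration first draws an action $a$ at the current state $s$, using any behavior policy. With probability $1-v$, the action is executed as usual. Otherwise, the environment is left as it is, and $x=(s,a)$ is updated with a stored outcome drawn from a measure $\nu_t(\cdot|x)$ determined by the past. The mass of this measure is at most $1$, and with the remaining probability no update is made.

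\begin{theorem}\label{thm:fix}
Consider matched replay, and assume that almost surely the step sizes of every pair lie in $[0,1]$, have an infinite sum, and have a finite sum of squares. Then, with probability $1$:
\begin{enumerate}
\item If $\nu_t$ converges to a deterministic $\nu$, then $Q_t$ converges to the optimal Q-values of the MDP whose outcome laws are proportional to $(1-v)q_x+v\,\nu(\cdot|x)$.
\item If $\nu_t(\cdot|x)$ is a unit mass on a stored outcome minimizing $r+\gamma V_t(s')$, then $Q_t$ converges to the solution of
\[
Q(x)=(1-v)\,\E_{q_x}[r+\gamma V(s')]+v\min_{(r,s')\in\operatorname{supp}q_x}\left(r+\gamma V(s')\right),
\]
where $V(s)=\max_aQ(s,a)$.
\end{enumerate}
\end{theorem}
The proof is a standard stochastic approximation argument (appendix~\ref{app:fix}). Taking $\nu_t(o|x)=w_t(x,o)$ gives exactly the operators analyzed by \citet{ss21}. The second equation is a robust Bellman equation \citep{iyengar05}. Its greedy policy maximizes the expected return when each transition is handed, with probability $v$, to an adversary who may pick any possible outcome.

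\section{Conclusions}
We classified the replay rules of assumption~\ref{ass} by their long-run effect on Q-learning. Unbiased rules leave the limit unchanged, and every biased rule can simulate arbitrary space-bounded computation. Convergence of the replay probabilities is therefore not enough. It is enough for the outcome law \emph{given the updated pair} to converge, and matched replay is a simple way to arrange this.

The dichotomy concerns worst-case MDPs and learners that apply fresh transitions directly. It does not cover learners that update only from the buffer, or priorities that depend on the Q-values. Its proof also uses a constant exploration rate, a warm-up period and a common step size for all pairs. We leave open whether every biased rule remains universal under vanishing exploration or per-pair step sizes.

\begin{thebibliography}{99}
\bibitem[Andrade et~al.(2023)]{afp23} G.~Andrade, R.~Frongillo and G.~Piliouras. No-regret learning in games is Turing complete. \emph{EC}, 2023.
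\bibitem[Chatziafratis et~al.(2019)]{crw19} V.~Chatziafratis, T.~Roughgarden and J.~Wang. On the computational power of online gradient descent. \emph{COLT}, 2019.
\bibitem[Fearnley and Savani(2015)]{fs15} J.~Fearnley and R.~Savani. The complexity of the simplex method. \emph{STOC}, 2015.
\bibitem[Fudenberg et~al.(2024)]{fls24} D.~Fudenberg, G.~Lanzani and P.~Strack. Selective-memory equilibrium. \emph{Journal of Political Economy}, 2024.
\bibitem[Fujimoto et~al.(2020)]{fmp20} S.~Fujimoto, D.~Meger and D.~Precup. An equivalence between loss functions and non-uniform sampling in experience replay. \emph{NeurIPS}, 2020.
\bibitem[Gordon(1996)]{gordon96} G.~Gordon. Chattering in SARSA($\lambda$). Technical report, Carnegie Mellon University, 1996.
\bibitem[Heger(1994)]{heger94} M.~Heger. Consideration of risk in reinforcement learning. \emph{ICML}, 1994.
\bibitem[Iyengar(2005)]{iyengar05} G.~Iyengar. Robust dynamic programming. \emph{Mathematics of Operations Research}, 2005.
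\bibitem[Lin(1992)]{lin92} L.-J.~Lin. Self-improving reactive agents based on reinforcement learning, planning and teaching. \emph{Machine Learning}, 1992.
\bibitem[Mehta and Meyn(2026)]{mm26} P.~Mehta and S.~Meyn. Optimistic training and convergence of Q-learning -- extended version. arXiv:2602.06146, 2026.
\bibitem[Mihatsch and Neuneier(2002)]{mn02} O.~Mihatsch and R.~Neuneier. Risk-sensitive reinforcement learning. \emph{Machine Learning}, 2002.
\bibitem[Mir\'o L\'opez-Feliu and van Hoof(2026)]{mv26} O.~Mir\'o L\'opez-Feliu and H.~van Hoof. Correcting within-group self-selection bias in prioritized replay. arXiv:2609.25297, 2026.
\bibitem[Mnih et~al.(2015)]{mnih15} V.~Mnih et al. Human-level control through deep reinforcement learning. \emph{Nature}, 2015.
\bibitem[Nyarko(1991)]{nyarko91} Y.~Nyarko. Learning in mis-specified models and the possibility of cycles. \emph{Journal of Economic Theory}, 1991.
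\bibitem[Schaul et~al.(2016)]{schaul16} T.~Schaul, J.~Quan, I.~Antonoglou and D.~Silver. Prioritized experience replay. \emph{ICLR}, 2016.
\bibitem[\v{S}\'ima and Orponen(2003)]{so03} J.~\v{S}\'ima and P.~Orponen. Continuous-time symmetric Hopfield nets are computationally universal. \emph{Neural Computation}, 2003.
\bibitem[Singh et~al.(2000)]{sjls00} S.~Singh, T.~Jaakkola, M.~Littman and C.~Szepesv\'ari. Convergence results for single-step on-policy reinforcement-learning algorithms. \emph{Machine Learning}, 2000.
\bibitem[Szlak and Shamir(2021a)]{ss21} L.~Szlak and O.~Shamir. Replay for safety. arXiv:2112.04229, 2021.
\bibitem[Szlak and Shamir(2021b)]{ss21b} L.~Szlak and O.~Shamir. Convergence results for Q-learning with experience replay. arXiv:2112.04213, 2021.
\bibitem[Tsitsiklis(1994)]{t94} J.~Tsitsiklis. Asynchronous stochastic approximation and Q-learning. \emph{Machine Learning}, 1994.
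\bibitem[Wang and Zou(2021)]{wz21} Y.~Wang and S.~Zou. Online robust reinforcement learning with model uncertainty. \emph{NeurIPS}, 2021.
\bibitem[Watkins and Dayan(1992)]{wd92} C.~Watkins and P.~Dayan. Q-learning. \emph{Machine Learning}, 1992.
\bibitem[Zhang and Sutton(2017)]{zs17} S.~Zhang and R.~Sutton. A deeper look at experience replay. arXiv:1712.01275, 2017.
\end{thebibliography}

\section{Appendix}
Every update is a convex combination of the old value and a target, so the Q-values are uniformly bounded. We use the following special case of Lemma~1 of \citet{sjls00}, which we call the \emph{contraction lemma}.

Let $H$ be a maximum norm contraction on a finite-dimensional space, and let
\[
Q_{t+1}(x)=(1-\alpha_t(x))Q_t(x)+\alpha_t(x)Y_t(x)
\]
with bounded targets $Y_t$. Let $Q_t$, $\alpha_t$ and $Y_{t-1}$ be measurable with respect to an increasing sequence of $\sigma$-fields $\mathcal P_t$. Suppose that almost surely $\alpha_t(x)\in[0,1]$, $\sum_t\alpha_t(x)=\infty$, $\sum_t\alpha_t(x)^2<\infty$, and $\E[Y_t(x)|\mathcal P_t]-HQ_t(x)\to0$ for every $x$. Then $Q_t$ converges almost surely to the fixed point of $H$. For pairs that are not updated, we take $\alpha_t(x)=0$ and $Y_t(x)=HQ_t(x)$.

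\subsection{Proof of Lemma~\ref{lem:wire}}\label{app:wire}
\begin{proof}
The following properties hold initially, and every update preserves them:
\begin{itemize}
\item A payout value lies in $[0,u(s')]$. The value of a sensor, or of its replacement in a starter, lies in $[-B,B]$.
\item Doors have value at most $0$, since their targets are at most $-B+\gamma B$.
\item Forward actions in a $1$-corridor have value at least $0$, since the last one has target $\gamma(B+Q(z))\geq0$.
\item Forward actions in a $0$-corridor, and action $0$ at $g$, have value exactly $0$.
\end{itemize}
Hence forward is always greedy, and is taken with probability $1-6\eps/7$. An episode that enters a corridor reaches its end with probability $\eta$, and leaves through each door number with probability $(1-\eta)/6$.

A state $g$ is visited only at the start of an episode. If its bit is $X$, the episode enters its $1$-corridor with probability $p(\eps/2+(1-\eps)X)$, and its $0$-corridor with probability $p(1-\eps/2-(1-\eps)X)$. Summing over the doors wired to a sensor and over the sensor's own corridor gives \eqref{eq:flow}, since the total is $p$ when all bits are $0$.
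\end{proof}

\subsection{Proof of Lemma~\ref{lem:gate}}\label{app:gate}
\begin{proof}
Let $x_1,\dots,x_L$ be the forward pairs of the $1$-corridor, numbered starting from the sensor. Put
\[
y_0=Q(z)-\theta,\qquad y_j=\gamma^{-j}Q(x_j)-B-\theta\ \ (1\leq j\leq L),\qquad y_{L+1}=\gamma^{-L-1}Q(g,1).
\]
By lemma~\ref{lem:wire}, the bit is $1$ exactly when $y_{L+1}>0$, and for $j\geq1$ an update has the form
\begin{equation}\label{eq:chain}
y_j\leftarrow(1-\alpha_t)y_j+\alpha_ty_{j-1}.
\end{equation}
We have $|y_j|\leq2B$ for all $j$, and an update moves $y_j$ by at most $4B\alpha_t\leq\xi$. Call $(-\infty,0]$ and $(0,\infty)$ the two \emph{sides}. By \eqref{eq:chain}, $y_j$ can move to a new side only while $y_{j-1}$ is on that side. This has the following consequence.
\begin{itemize}
\item[$(\ast)$] If $y_i,\dots,y_{L+1}$ start an interval on one side, and $y_i$ changes side at most once in it, then so does each later $y_j$, and not before $y_i$ does.
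\end{itemize}

Take $\xi<\min(1,\Delta/(16B))$. If $\varphi=1$ on $[\sigma_1,\sigma_2)\subset[T_0,\infty)$, then
\begin{equation}\label{eq:climb}
y_0(\sigma_2)\geq\min\{\Delta,\;y_0(\sigma_1)+\Delta(\sigma_2-\sigma_1)\}-2\xi.
\end{equation}
Indeed, this follows from (R2) if $y_0\leq\Delta$ throughout, and is trivial if $y_0(\sigma_2)>\Delta$. Otherwise, the last update that brings $y_0$ down from above $\Delta$ leaves it at least $\Delta-\xi$, and we apply (R2) from there. The mirror image of \eqref{eq:climb} holds when $\varphi=0$, from time $0$ on.

\emph{Part 1.} Consider the first case with $b=1$; the argument for $b=0$ is symmetric. By \eqref{eq:climb}, $y_0\geq3\Delta/4$ from time $\sigma+2B/\Delta+1$ until $\sigma'$. By \eqref{eq:chain} and (R1), if $y_{j-1}\geq h$ for a period of length $T_1$, then at its end $y_j\geq h-4Be^{1-\lambda T_1}$. Choose $T_1$ so that this loss is at most $\Delta/(4(L+1))$, and let
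\[
T=\max\{T_0,\;2B/\Delta+1+(L+1)T_1\}.
\]
Then all $y_j$ are at least $\Delta/2$ on $[\sigma+T,\sigma']$. Note that $T$ does not depend on $\xi$.

In the case $\sigma=b=0$, the initial values are $y_0=-\theta\leq-\Delta$, $y_j=-B-\theta$ for $1\leq j\leq L$, and $y_{L+1}=0$. The mirror image of \eqref{eq:climb} and \eqref{eq:chain} give $y_0,\dots,y_L\leq-\Delta/2$ and $y_{L+1}\leq0$ on $[0,\sigma']$.

In all cases, at time $\sigma'$ every $y_j$ is on the side corresponding to $b$, and $|y_0|,|y_1|\geq\Delta/2$. Let $\tau=\Delta/(16B\Lambda)$, where we may assume that $\Lambda\geq1$. Within time $\tau$, $y_0$ moves by at most $4B(\Lambda\tau+\xi)<\Delta/2$. So it keeps its side, and by $(\ast)$ the bit does not change.

\emph{Part 2.} Say $b=0$; the other case is symmetric. Let $\sigma_1$ be the first time in $[\sigma',\sigma'']$ at which $y_0>0$. If there is none, the bit does not change. Otherwise, $\sigma_1\leq\sigma'+T$ by part~1. Until $\sigma_1$ the targets of $y_1$ are non-positive. Using $1-\alpha\geq e^{-2\alpha}$ and (R1), we see that $y_1$ stays at or below
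\[
-\mu:=-\tfrac{\Delta}{2}\,e^{-2(\Lambda T+1)}.
\]
By \eqref{eq:climb}, $y_0$ is positive from $\sigma_1+3\xi/\Delta$ until $\sigma''$. Between $\sigma_1$ and $\sigma_1+3\xi/\Delta$, $y_1$ moves by at most $4B(3\Lambda/\Delta+1)\xi$. Choose $\xi$ so that this is less than $\mu$. Then $y_1$ remains negative until $y_0$ has become positive for the rest of the interval. Hence $y_1$ changes side at most once, and $(\ast)$ applies.

\emph{Starters.} Define the $y_j$ using $\theta'$. They all start non-positive. The value of the replacement state is non-decreasing, so by $(\ast)$ the bit changes at most once. By (R1), at time $\sigma$ this value lies between $B(1-e^{1-\lambda\sigma})$ and $B(1-e^{-2(\Lambda\sigma+1)})$. For $\theta'$ close enough to $B$, the upper bound keeps $y_0\leq0$ until $\sigma^-$. The lower bound gives $y_0\geq(B-\theta')/2$ after a bounded time. As in part~1, all $y_j$ are then positive after a further bounded time. This last step uses only the lower bound in (R1).
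\end{proof}

\subsection{Proof of Lemma~\ref{lem:net}}\label{app:net}
\begin{proof}
We write $X\leftarrow\varphi$ for a gate with bit $X$ and input function $\varphi$. A \emph{pulse} is a single interval on which a signal is $1$. Lemma~\ref{lem:gate} has three consequences after time $T$.
\begin{itemize}
\item[(a)] If $\varphi$ has been constant for time $T$, then changes and stays constant, the bit follows exactly once, with a delay in $[\tau,T]$. In particular, an isolated pulse of $\varphi$ of length at least $T$ produces a pulse of the bit whose length differs by at most $T$.
\item[(b)] If the inputs of a feed-forward network of depth at most $H$ are constant on $[\sigma,\sigma']$, then its outputs are correct on $[\sigma+HT,\sigma']$. If its inputs are all $0$, so are its correct outputs.
\item[(c)] Consider a latch $X\leftarrow(X'\vee X)\wedge\neg X''$. Once its input function has been $1$ for time $T$, the function and the bit remain $1$ as long as $X''=0$. Once the function has been $0$ for time $T$, both remain $0$ as long as $X'=0$. This follows by applying part~1 of the lemma repeatedly, gaining $\tau$ each time.
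\end{itemize}

\emph{Starting.} Choose starters $S_1$ and $S_2$ so that $S_1$ rises after time $T$, and $S_2$ rises at least $3T$ after the latest possible rise of $S_1$. Add the gate $S\leftarrow(S_1\vee S_1)\wedge\neg S_2$. Input functions vanish when all bits do. So, by repeated use of lemma~\ref{lem:gate}, all bits are $0$ until $S_1$ rises. Then $S$ emits one pulse, whose length is at least $2T$ and at most a constant. Afterwards its sensor is at rest, since $S_1+S_1-2S_2=0$.

\emph{The stages.} There are $K$ stages, arranged in a cycle. Each has a trigger $P$, a delay line $D_0,\dots,D_M$, gates $U$ and $W$, and a register $Y_1,\dots,Y_\ell$ with loading gates $E_1,\dots,E_\ell$. Marking gates of the preceding stage by a minus sign, we set
\begin{align*}
P&\leftarrow W^-\wedge\neg Y_1^-, & D_0&\leftarrow(P\vee D_0)\wedge\neg D_M, & D_j&\leftarrow D_{j-1},\\
U&\leftarrow D_J\wedge\neg D_{2J}, & W&\leftarrow D_{3J}\wedge\neg D_{3J+4R},\\
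E_i&\leftarrow U\wedge\neg O_i, & Y_i&\leftarrow(E_i\vee Y_i)\wedge\neg D_M.
\end{align*}
In stage $1$, we use $W^-\vee S$ in place of $W^-$. Here $O_1,\dots,O_\ell$ are the outputs of a feed-forward network that computes the bitwise negation of $C(Y^-)$ when $D_0=1$. It is built from disjunctions and from gates $D_0\wedge\neg X$, which act as negations. Signals are distributed to this network, and $U$ and $D_M$ are distributed to the gates $E_i$ and $Y_i$, through binary trees of copying gates. In this way, each bit is used at most three times.

Let $H=O(|C|)$, $H\geq1$, bound the depth of these feed-forward parts, trees included. Let $T_2$ be a constant larger than $(4R+2)T$, and larger than $T$ plus the length of the pulse of $S$. The remaining parameters are
\[
R=\lceil T/\tau\rceil,\qquad J=R(H+3),\qquad M=3J+R(3J+3)+\lceil T_2/\tau\rceil.
\]
The ratio $M/J$ is bounded by a constant. We can therefore choose a constant $K$ with
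\begin{equation}\label{eq:K}
3(K-1)J\tau\geq32MT\max(1,1/\zeta).
\end{equation}
The network has $O(|C|)$ gates.

\emph{One firing.} We say that a stage \emph{fires} when its trigger rises. Suppose that this happens at time $\sigma$, and that:
\begin{itemize}
\item the pulse of $P$ has length in $[T,T_2]$;
\item the gates $D_j,U,W,E_i,Y_i$ and the copies of $U$ and $D_M$ have had input function $0$ during the preceding time $T$;
\item $Y^-$ holds a fixed string $e$ on $[\sigma,\sigma+(3J+1)T]$.
\end{itemize}
By (a) and (c), the gates $D_0,\dots,D_M$ rise once each, in order, at times $\sigma_0<\dots<\sigma_M$. Each delay lies in $[\tau,T]$. By time $\sigma_M$ the trigger has ended, since $M\tau>T_2$. The rise of $D_M$ turns off the input function of $D_0$, and the gates fall once each, in the same order. Fact (a) applies to the falls because the rise and the fall of any gate in the line are at least $M\tau\geq T$ apart. By (c), the line then stays at $0$ until the next firing. Note that $J$ steps along the line take at least $(H+3)T$.

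The input function of $U$ is $1$ exactly on $[\sigma_J,\sigma_{2J})$. Thus the copies of $U$ are $1$ on $[\sigma_{2J}-2T,\sigma_{2J}]$, and are $0$ outside $[\sigma_J,\sigma_{3J}]$. By (b), $O_i$ is the negation of $C(e)_i$ throughout the latter interval. If $C(e)_i=0$, then $E_i$ and $Y_i$ remain $0$. If $C(e)_i=1$, then $E_i=1$ on $[\sigma_{2J}-T,\sigma_{2J}]$, and (c) sets $Y_i$. So the register holds $C(e)$ on $[\sigma_{2J},\sigma_M]$. After that, $D_M$ is $1$ for time at least $M\tau\geq(H+3)T$, which clears the register by (b) and (c).

The gate $W$ emits one pulse, of length in $[3T,(4R+1)T]$, inside $[\sigma_{3J},\sigma_M]$. If $C(e)_1=1$, the next stage does not fire. Otherwise, it fires at a time $\sigma^+\in[\sigma_{3J},\sigma_{3J}+2T]$, with a pulse of length in $[T,T_2]$. The register is held long enough for that stage, because
\[
\sigma^++(3J+1)T\leq\sigma_{3J}+(3J+3)T\leq\sigma_M.
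\]

The line has fallen by time $\sigma+(2M+2)T$. Hence all activity caused by this firing, other than the next firing, ends by $\sigma+3MT$. This includes the activity of the next stage's feed-forward network in response to the register.

\emph{Conclusion.} Consecutive firings are at least $3J\tau$ apart. By \eqref{eq:K}, each stage has been idle for more than $T$ when it fires again. Also by \eqref{eq:K}, register $K$ is still $0$ while stage $1$ reads it for the first time. So the three hypotheses hold at every firing, by induction, and part~1 follows.

If $C$ halts, all bits other than $S_1$ and $S_2$ are eventually $0$. Otherwise, the input function of $D_0$ in stage $1$ alternates forever, keeping each value for at least $T$. Lemma~\ref{lem:gate} then gives part~2.

For part~3, a gate of a stage can be $1$ only within $4MT$ after a firing of that stage or the preceding one. By \eqref{eq:flow}, a sensor depends on at most four bits. Apart from one interval of constant length due to $S,S_1,S_2$, the times in $I$ at which it is not at rest are therefore covered by at most $8(|I|/(3KJ\tau)+2)$ intervals of length $4MT$. By \eqref{eq:K}, their total length is at most $\zeta|I|+O(|C|)$.
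\end{proof}

\subsection{Proof of Lemma~\ref{lem:reg}}\label{app:reg}
\begin{proof}
Let $t_k$ be the iteration at which episode $k$ makes its first transition. Replay does not depend on the current state, so we may reveal the start state only at that iteration. Let $P_k(x)$ be the conditional probability, just before it is revealed, that the episode uses $x$. By lemma~\ref{lem:wire}, $P_k(x)$ is determined by the bits at $t_k$. Moreover,
\begin{equation}\label{eq:crude}
c_1p\leq P_k(x)\leq2p
\end{equation}
for every pair, where $c_1>0$ depends only on $\eps$, $L$ and $q$. For a sensor, $P_k(z)\leq(1+9\rho/4)p\leq11p/8$.

Call a replay distribution $w$ \emph{accurate} if
\[
|Nv\,w(z,o)-c\,\tilde q(o)|\leq\zeta_1\quad\text{for all sensors }z\text{ and outcomes }o,
\]
and $N\sum_ow(x,o)\leq\Lambda_0$ for all pairs $x$ except action $1$ at the starters. The constant $\Lambda_0\geq1$ is specified in step~3, and does not depend on the starters. Put $\lambda=c_1d/2$ and $\Lambda=3+\Lambda_0$, and choose $T_0$ with $Be^{1-\lambda T_0}\leq\Delta/4$. These determine $\tau,T,\xi$ and the starters. We then choose, in this order, $\zeta_1$ small, $\zeta$ small and $N/G$ large.

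We analyze a modified process. Whenever $t\geq t_0$ and $w_t$ is not accurate, it samples instead from the measure that gives each sensor outcome $(z,o)$ probability $c\,\tilde q(o)/(vN)$. This measure is accurate and has mass $f/f_\ast\leq1$. With the remaining probability, no update is made. We show that on an event of probability at least $1-\delta$, the modified run is regular and the modification is never used. Under the natural coupling, the two processes agree on this event.

\emph{Step 1: concentration.} Consider the martingales with the following increments, for all pairs $x$ and outcomes $o$:
\begin{gather*}
\alpha_t\left(\mathbf 1\{t\text{ is fresh}\}-(1-v)\right),\qquad
\alpha_{t_k}\left(\mathbf 1\{\text{episode }k\text{ uses }x\}-P_k(x)\right),\\
\alpha_t\mathbf 1\{t\text{ is fresh and uses }x\}\left(\mathbf 1\{\text{its outcome is }o\}-q_x(o)\right),\\
\alpha_t\left(\mathbf 1\{t\text{ replays }(x,o)\}-v\,w'_t(x,o)\right)\quad(t\geq t_0).
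\end{gather*}
Here $w'_t$ is the measure actually used, and the second family is indexed by episodes. There are $O(N)$ martingales, and each has second moment at most $\sum_t\alpha_t^2=O(t_0^{1-2\omega})$. By Doob's inequality, they all stay within $N^{-2}$ of zero forever, except with probability $O(N^5t_0^{1-2\omega})$. For polynomially large $t_0$, this is at most $\delta$, and also $\alpha_{t_0}\leq N^{-2}$. We work on this event.

An episode uses each pair at most once. Replacing the step size at a visit by $\alpha_{t_k}$ therefore changes a pair's mass by at most $\sum_k(\alpha_{t_k}-\alpha_{t_{k+1}})\leq N^{-2}$. Episodes cut by the ends of an interval contribute $O(N^{-2})$. So for every interval $I$, including those in the warm-up, the fresh transitions $(x,o)$ have mass
\begin{equation}\label{eq:fresh}
q_x(o)\sum_{t_k\in I}\alpha_{t_k}P_k(x)+O(N^{-2}).
\end{equation}
An episode that starts at a sensor has length $2$. The other episodes have probability $O(G/N)$ and bounded length. Hence $\sum_xP_k(x)=2+O(G/N)$. Summing \eqref{eq:fresh} over all $(x,o)$, and comparing with the total fresh mass $(1-v)N|I|+O(N^{-2})$, we obtain
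\begin{equation}\label{eq:episodes}
p\sum_{t_k\in I}\alpha_{t_k}=(1+O(G/N))\,d\,|I|+O(N^{-2}).
\end{equation}
For $I\subset[0,\infty)$, accuracy shows that the replays of $(z,o)$ have mass
\begin{equation}\label{eq:replay}
(c\,\tilde q(o)+O(\zeta_1))|I|+O(N^{-2}).
\end{equation}

\emph{Step 2: the modified run is regular.} Property (R1) follows from \eqref{eq:crude}, \eqref{eq:fresh}, \eqref{eq:episodes} and accuracy. It implies that after time $T_0$, every payout value lies in $[u(s')-\Delta/4,u(s')]$.

Suppose that a gate has $\varphi=1$ on $I$. By \eqref{eq:flow}, $\chi=\operatorname{sign}(m-\theta)$ and $\eta(1-\eps)\leq\rho/4$, we have
\[
(m-\theta)\,P_k(z)/p\;\geq\;(m-\theta)+\tfrac34\rho|m-\theta|\qquad(t_k\in I).
\]
Sum over the updates of $z$ in $I$, using \eqref{eq:fresh}--\eqref{eq:replay} and then \eqref{eq:theta}:
\begin{align*}
&\sum\alpha_t\left(r_t+\gamma u(s'_t)-\theta\right)\\
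&\quad\geq\left(d(m-\theta)+\tfrac34d\rho|m-\theta|+c(\tilde m-\theta)-O(\zeta_1+G/N)\right)|I|-O(N^{-2})\\
&\quad=\left(3\Delta-O(\zeta_1+G/N)\right)|I|-O(N^{-2}).
\end{align*}
These updates have total mass at most $|I|+O(N^{-2})$, because $11d/8+c<1$. If $I\subset[T_0,\infty)$ and $Q(z)\leq\theta+\Delta$ on $I$, then each actual TD error is at least $r_t+\gamma u(s'_t)-\theta-5\Delta/4$. So $Q(z)$ increases by at least $\Delta|I|-\xi$, once $\zeta_1$ and $G/N$ are small.

If $\varphi=0$, then $(m-\theta)P_k(z)/p\leq(m-\theta)+\frac14\rho|m-\theta|$, and the same computation gives the decrease. In this direction we only need payout values to be at most $u(s')$, which holds from time $0$. This proves (R2).

\emph{Step 3: the modification is never used.} For any numbers $e_1,\dots,e_t$, with the convention $1/\alpha_0=0$,
\[
\sum_{j\leq t}e_j=\sum_{i\leq t}\left(\frac1{\alpha_i}-\frac1{\alpha_{i-1}}\right)\sum_{j=i}^t\alpha_je_j.
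\]
The coefficients are non-negative, and for $t\geq t_0$ they sum to $t^\omega$. This converts masses into counts:
\begin{itemize}
\item[$(\ast\ast)$] If an event has mass at most $a|I|+a'$ in every interval $I$, then by iteration $t\geq t_0$ it has occurred at most $at/N+a't^\omega$ times. The analogous lower bound also holds.
\end{itemize}
We use $(\ast\ast)$ only with $a'=O(N)$. Since $\omega<1$, the term $a't^\omega$ is at most $\zeta t/N$ for polynomially large $t_0$.

First, \eqref{eq:crude}--\eqref{eq:episodes} give $c_1d/4\leq Nn_t(x)/t\leq3$ for every pair. Next, the modified run is regular, so part~3 of lemma~\ref{lem:net} applies to it. All sensors are also at rest during the warm-up. Apply \eqref{eq:episodes} to $I$ and to each covering interval. By \eqref{eq:fresh}, the fresh transitions $(z,o)$ have mass $(d\,q(o)+O(\zeta+G/N))|I|+O(|C|)$. Therefore, for all $t\geq t_0$ and all sensors, up to errors of $O(\zeta+G/N)$,
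\[
\frac{Nn_t(z)}{dt}=1,\qquad\hat q_{t,z}=q,\qquad\frac{Nn_t(\text{payout state }s'\text{ of }z)}{dt}=q(s').
\]
In particular, $\hat q_{t,z}$ has the same support as $q$. The remaining $O(G)$ pairs are deterministic, with rewards from a fixed finite list. By continuity of $F$,
\[
\sum_x\left(\frac{Nn_t(x)}{dt}\right)^{\kappa}|F(\hat q_{t,x})|=N(f_\ast+o(1)),\qquad Nw_t(z,o)=\frac{F(q)(o)}{f_\ast}+o(1),
\]
where $o(1)$ tends to zero with $\zeta$ and $G/N$, uniformly in $t$ and $C$. Since $vF(q)/f_\ast=c\,\tilde q$, the first accuracy condition holds.

The second condition holds if $\Lambda_0$ is at least the product of three constants: $2/f_\ast$; the maximum of $a^\kappa$ over $a\in[c_1/4,3/d]$; and an upper bound on $2f$ and on the masses that $F$ gives to the deterministic pairs other than action $1$ at the starters. None of these depends on the starters' thresholds. Thus $w_t$ is accurate for all $t\geq t_0$.
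\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\emph{Unbiased rules.} From any history, each pair is visited within a bounded number of iterations with probability bounded below. By the conditional Borel--Cantelli lemma, each pair is visited infinitely often and its step sizes have an infinite sum. Hence $\hat q_{t,x}\to q_x$. Condition on the past, on the type of the iteration and on the updated pair $x$. The expected target is $\E_{q_x}[r+\gamma V_t(s')]$ in a fresh iteration. In a replay iteration it is $\E_{\hat q_{t,x}}[r+\gamma V_t(s')]$, because the rule is unbiased. The difference tends to zero, so the contraction lemma gives $Q_t\to Q^\ast$.

\emph{Biased rules.} Take the MDP of lemmas~\ref{lem:net} and~\ref{lem:reg}. Its episodes have length at most $L+3$, and its other stated properties hold by construction. With probability at least $1-\delta$, the event in the proof of lemma~\ref{lem:reg} occurs. The run is then regular, and the iterates of $C$ are computed. If $C$ does not halt, $Q_t$ does not converge, by lemma~\ref{lem:net}.

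Suppose that $C$ halts. Then the bits, and hence the probabilities $P_k(x)$, are eventually constant. The martingales in step~1 are bounded in $L^2$, so they converge almost surely. Repeating the derivation of \eqref{eq:fresh} and \eqref{eq:episodes}, we find that the fresh transitions $(x,o)$ have mass $d_xq_x(o)|I|+o(1)$, for some $d_x>0$. Here $o(1)$ tends to zero as the left end of $I$ tends to infinity. By $(\ast\ast)$, $n_t(x)/t\to d_x/N$ and $\hat q_{t,x}\to q_x$. So $w_t$ converges, and the replays of $(z,o)$ have mass $(c_z\tilde q(o)+o(1))|I|+o(1)$ for some $c_z>0$.

The payout values converge to $u$. Let $\theta_z=(d_zm+c_z\tilde m)/(d_z+c_z)$, and fix $h>0$. As in step~2, over any late interval $I$ on which $Q(z)\leq\theta_z-h$, the value $Q(z)$ increases by at least $d_zh|I|/2-o(1)$. The argument for \eqref{eq:climb} gives $\liminf Q_t(z)\geq\theta_z-h$. The upper bound is symmetric, so $Q_t(z)\to\theta_z$. Every other pair is deterministic and has an infinite sum of step sizes, so its value converges if its target does. Since the MDP is acyclic, backward induction shows that $Q_t$ converges.

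\emph{Hardness.} Deciding whether $C$ halts is PSPACE-hard. Indeed, given a polynomial-space machine and its input, let $C$ perform one step on an encoded configuration. We encode the initial configuration by $0$, and let the first bit indicate acceptance. Taking $\delta=0.01$ completes the reduction. Taking $C\equiv0$ shows that no biased rule guarantees convergence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}\label{app:three}
\begin{proof}
The notation in this proof is independent of that of the previous ones. Let $b=\tanh\beta$, $u_-=\eps/2$ and $u_+=1-\eps/2$, and define
\[
R(u)=\frac{v(n+1)(1+u)}{2(1-v)},\qquad
\Gamma(u)=-b\left(\frac{R(u)}{R(u)+u}+\frac\gamma2\cdot\frac{R(u)}{R(u)+n+u/2}\right).
\]
As $n\to\infty$, $\Gamma(u)$ tends to
\[
-b\left(1+\frac\gamma2\cdot\frac{v(1+u)}{v(1+u)+2(1-v)}\right),
\]
which is strictly decreasing in $u$. So $\Gamma(u_+)<\Gamma(u_-)$ for large $n$, and we take any $r_0$ strictly between these numbers. In the numerical example, $\Gamma(1)\approx-1.202$ and $\Gamma(0)\approx-1.152$.

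\emph{Cycles.} Let $t_k$ be the $k$-th fresh iteration at $g$ from $t_0$ on, and let $a_k=t_k^{-\omega}$. Let $\mathcal G_k$ be the history just before the action at $t_k$ is drawn. Given $\mathcal G_k$, the cycle length $\ell_k=t_{k+1}-t_k$ has an exponential tail, uniformly in $k$. Hence $k\leq t_k=O(k)$ almost surely. It follows that $\sum a_k^2<\infty$ and, by monotonicity, that $\sum a_k\eps_{t_k}=\infty$.

Each pair is visited at iteration $t_k$ or $t_k+1$ with conditional probability at least $(1-v)\eps_{t_k}/4$. The conditional Borel--Cantelli lemma gives the claims on visits and step sizes. Therefore $Q_t(g,\text{safe})\to r_0$. Also $Q_t(y)\to0$, since an update with step size $\alpha$ multiplies $|Q_t(y)|$ by at most $1-(1-\gamma)\alpha$.

The empirical laws converge, and so does $w_t$. Its limit gives probability $\frac12$ to each of $z$ and $(g,\text{risky})$. In the limit, a replayed reward has mean $-b$, and a replayed next state of the risky action is uniform on $\{z,y\}$. This proves part~1.

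\emph{The mean change in a cycle.} Using the table just before iteration $t_k$, put
\[
X_k=Q(g,\text{risky})-Q(g,\text{safe}),\qquad Z_k=Q(z),\qquad D_k=\tfrac\gamma2Z_k-r_0-X_k.
\]
Let $u_k=u_+$ if risky is greedy, and $u_k=u_-$ otherwise. The risky action is taken with probability $u_k+o(1)$.

When it is taken with probability $u$, a cycle has on average one visit to $g$, $n+u/2$ visits to $z$, and $u(2n+1)/2$ visits to $y$. This makes $(n+1)(1+u)$ fresh iterations, each followed on average by $v/(1-v)$ replays. So in the limit, each of the two replayed pairs is replayed $R(u)$ times on average.

Within a cycle, the table moves by $O(a_k\ell_k)$, and the step size changes by a relative amount $O(\ell_k/t_k)$. Each empirical law moves by at most $\ell_k$ divided by its number of samples. These changes are negligible in conditional expectation, because of the tail bound on $\ell_k$. Thus, almost surely,
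\begin{align*}
\E[Z_{k+1}-Z_k\mid\mathcal G_k]&=a_k\left(h_z(u_k,Z_k)+o(1)\right),\\
\E[X_{k+1}-X_k\mid\mathcal G_k]&=a_k\left(h_x(u_k,D_k)+o(1)\right),
\end{align*}
where
\[
h_z(u,Z)=-(n+u/2)Z-R(u)(b+Z),\qquad h_x(u,D)=uD+R(u)(D-b).
\]
Let $s_k=1$ if risky is greedy, and $s_k=-1$ otherwise. The increments have conditional second moments $O(a_k^2)$. So the centered increments of $Z_k$ and of $X_k$ have almost surely convergent sums, and the same holds after multiplication by $s_k$. Fix a sample path on which all of these statements hold.

\emph{Convergence is impossible.} Suppose that $X_k\to X$ and $Z_k\to Z$, and hence $D_k\to D$. Let $\bar u\in[u_-,u_+]$ be a limit point of the averages $\sum_{j\leq k}a_ju_j/\sum_{j\leq k}a_j$. Sum the increments and divide by $\sum_{j\leq k}a_j$. Since $h_z$ and $h_x$ are affine in $u$, we get $h_z(\bar u,Z)=h_x(\bar u,D)=0$. Solving,
\[
Z=-\frac{bR(\bar u)}{R(\bar u)+n+\bar u/2},\qquad D=\frac{bR(\bar u)}{R(\bar u)+\bar u}>0,\qquad X=\Gamma(\bar u)-r_0.
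\]
If $X>0$, then $\bar u=u_+$, which gives $X<0$. If $X<0$, then $\bar u=u_-$, which gives $X>0$. So $X=0$, and $\Gamma(\bar u)=r_0$ forces $u_-<\bar u<u_+$.

The function $h_x(u,D)/R(u)=Du/R(u)+D-b$ is strictly increasing in $u$, and vanishes at $\bar u$. Hence $h_x(u_-,D)<0<h_x(u_+,D)$, and $s_kh_x(u_k,D_k)$ is eventually bounded below by a positive constant. Since $s_kX_k=|X_k|$,
\[
|X_{k+1}|\geq s_kX_{k+1}=|X_k|+s_k(X_{k+1}-X_k).
\]
Summing over $k$ and using $\sum a_k=\infty$ gives $|X_k|\to\infty$, a contradiction.

Finally, suppose that the greedy action at $g$ is eventually constant. Then so is $u_k$, and eventually
\[
Z_{k+1}=Z_k+a_k(A-A'Z_k+o(1))+e_k,
\]
where $A'>0$ and $\sum e_k$ converges. The sequence $Z_k+\sum_{j\geq k}e_j$ satisfies the same recursion without $e_k$, so $Z_k\to A/A'$. The same argument then shows that $X_k$ converges, which we have ruled out.
\end{proof}

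\subsection{Proof of Theorem~\ref{thm:fix}}\label{app:fix}
\begin{proof}
Let $\mathcal P_t$ contain the past, the pair $x$ drawn at iteration $t$, and whether an update is made. It does not reveal whether this update is fresh. Given $\mathcal P_t$, the outcome used in an update has law
\[
\frac{(1-v)q_x+v\,\nu_t(\cdot|x)}{1-v+v\,|\nu_t(\cdot|x)|}.
\]
In part~1, this law converges, and the contraction lemma applies with the Bellman operator of the limiting laws.

In part~2, each update is fresh with conditional probability at least $1-v$. So every pair is visited infinitely often, and eventually all of its outcomes are stored. From then on, the conditional mean of the target is the right-hand side of the stated equation, evaluated at $Q_t$. That side is a $\gamma$-contraction in the maximum norm, and the contraction lemma applies again.
\end{proof}

\end{document}
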